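# Uniform ε-Stability of Distributed Nonlinear Filtering in log log T Consensus Steps: Gaussian-Finite HMMs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much consensus a sensor network needs in order to reproduce the centralized filter of a finite Markov chain observed in Gaussian noise. The scheme is that of Kalogerias and Petropulu, which runs $n$ steps of the Alternating Direction Method of Multipliers (ADMM) per measurement. The requirement is also theirs: with high probability, the $\ell_1$ error is at most $\varepsilon$ at every sensor and at every time up to $T$. They proved that $n$ of order $\tau T\log T$ suffices, where $\tau$ is the mixing time of the ADMM. We show that $(1+o(1))\tau\log\log T$ steps suffice for every time-invariant Gaussian Hidden Markov Model (HMM), with no assumption on its transition matrix, and that a two-state model needs this many. For observable models, possibly time-varying, the bound is explicit and independent of the transition matrix. In the worst case over all models, the exact requirement is $(1+o(1))\tau\log T$.

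**Keywords.** Distributed Filtering, Hidden Markov Models, ADMM, Likelihood Consensus, Filter Robustness, Lower Bounds.

## 1 Introduction

A network that tracks a hidden process without a fusion center pays for accuracy with communication. When the sensors are conditionally independent, the global log-likelihood is a sum of local terms, which can be approximated by average consensus between measurements [2], [3]. Each approximation leaves an error in the filtering recursion. The number of consensus steps must therefore reflect how these errors accumulate.

Several analyses allow only one exchange per measurement. Ghasemi, Dey and Baras [4] study almost sure convergence by stochastic approximation. Bandyopadhyay and Chung [5] bound the likelihood error for slowly varying likelihoods. Kayaalp et al. [6] bound the limiting expected divergence from the centralized filter, assuming bounded log-likelihoods and a transition matrix with Dobrushin coefficient below one.

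In this paper, we consider the scheme of Kalogerias and Petropulu [1], which runs $n$ steps of ADMM consensus [7] per measurement and allows any transition matrix. For $S$ sensors taking $N$ scalar measurements in total, and any $C_*\ge1$, their main result [1, Theorem 6] states that

$$n-\tau\log(\gamma n)\ \ge\ c\,\tau C_*NT\log(C_*ST/\varepsilon)\tag{1}$$

keeps all local posteriors within $\varepsilon$ of the centralized one up to time $T$, except with probability $\beta_*=(T+1)^{1-C_*N}e^{-C_*N}$. Here $\tau$ and $\gamma$ depend only on the network. We know of no later improvement of (1).

For any failure probability $\beta$, we replace the right side of (1) by $\tau\log(SB/\varepsilon)$, with the following values of $B$.

1) For every HMM with $L$ states and positive observation densities, $B$ of order $T\log L+\log(S/\beta)$ suffices, with an absolute constant (Theorem 1).

2) If the observations are $\alpha$-observable, $B$ of order $\alpha^{-2}\log L\cdot\log(SLT/\beta)$ suffices, again with an absolute constant (Theorem 2).

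3) For *every* time-invariant Gaussian HMM, $B$ of order $\log(T/\beta)$ suffices (Theorem 3). The chain may be reducible or periodic, and different states may have the same observation law.

4) The dependence on $T$ and $\varepsilon$ is optimal in all three statements (Theorem 4).

The closest related results concern robustness of centralized filters. A standard accumulation argument, as in Le Gland and Oudjane [8], already reduces (1) to order $\tau\log T$. We record it as Theorem 1(b) and claim no novelty for its method. The time-uniform bounds in [8], [9] assume a mixing signal. Observability was introduced by Even-Dar, Kakade and Mansour [10] to study misspecified filters. Golowich, Moitra and Rohatgi [11] proved that it makes a correctly specified filter forget its initial condition exponentially fast, in expectation. Here the likelihood is wrong at every step, the chain need not mix, and the maximum over time is inside the probability. The main difficulty is to show that the perturbed filter never loses track of the true state.

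Section 2 gives the model, and Section 3 expresses consensus as a tempering of the likelihoods. Section 4 contains the upper bounds, Section 5 contains the lower bounds, and Section 6 concludes. The lemmas are proved in the appendices.

*Notation:* For a vector or a matrix, $\|\cdot\|$ is the sum of the absolute values of the entries. The Euclidean norm is $\|\cdot\|_2$, the coordinate vectors are $\mathbf e_x$, and $\mathbf 1$ is the vector of ones. We write $\mathbf v=e^{\pm\zeta}\mathbf v'$ if $e^{-\zeta}\mathbf v'\le\mathbf v\le e^{\zeta}\mathbf v'$ entrywise. The positive constants $c,C$ may change from line to line.

## 2 System Model & Preliminaries

### 2.1 Network and Observations

There are $S\ge2$ sensors on a connected graph. The hidden chain $X_t$ takes values in a set $\mathcal X$ of $L\ge2$ states. It has a column stochastic transition matrix $\mathbf P$, and $X_{-1}\sim\pi_{-1}$.

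At time $t\ge0$, sensor $i$ observes $\mathbf y_t^i$. Given the chain, all observations are independent, and $\mathbf y_t^i$ has a strictly positive density $g_t^i(X_t,\cdot)$. The stacked vector $\mathbf y_t\in\mathbb R^N$ has density $g_t(X_t,\cdot)$, the product of these.

The model is *Gaussian* if $g_t(x,\cdot)$ is the density of $\mathcal N(\boldsymbol\mu_t(x),\boldsymbol\Sigma_t(x))$. It is *time-invariant* if $g_t$ does not depend on $t$. The next two assumptions are used only where stated.

**Assumption 1 (Boundedness [1]).** The model is Gaussian, $\|\boldsymbol\mu_t(x)\|_2\le\mu_{sup}$, and the spectrum of $\boldsymbol\Sigma_t(x)$ lies in $[\lambda_{inf},\lambda_{sup}]\subset(0,\infty)$, for all $t,x$.

The normalization $\lambda_{inf}\ge e$ in [1] is a rescaling of the observations and changes none of the filters.

**Assumption 2 ($\alpha$-Observability [10], [11]).** For some $\alpha\in(0,1]$, all $t$, and all $\boldsymbol\xi\in\mathbb R^L$ with $\mathbf 1^\top\boldsymbol\xi=0$,

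$$\int\Big|\sum_x\boldsymbol\xi(x)g_t(x,\mathbf y)\Big|\,d\mathbf y\ \ge\ \alpha\|\boldsymbol\xi\|.$$

*Remark 1.* Distinct multivariate Gaussian densities are linearly independent [12]. By compactness, Assumption 1 therefore implies Assumption 2 whenever the parameters $(\boldsymbol\mu_t(x),\boldsymbol\Sigma_t(x))$ of different states stay a fixed distance apart. No single sensor needs to distinguish all states. ∎

### 2.2 The Centralized Filter

Let $\boldsymbol\Lambda_t=\operatorname{diag}(g_t(x,\mathbf y_t))_{x\in\mathcal X}$. The posterior of $X_t$ given $\mathbf y_0,\dots,\mathbf y_t$ is

$$\pi_t=\frac{\mathbf E_t}{\|\mathbf E_t\|},\qquad \mathbf E_t=\mathbf A_{-1,t}\pi_{-1},\qquad \mathbf A_{s,t}=\boldsymbol\Lambda_t\mathbf P\cdots\boldsymbol\Lambda_{s+1}\mathbf P.\tag{2}$$

The *weight* of a path is the product of its transition probabilities and likelihoods. Thus $\mathbf A_{s,t}(z,x)$ is the total weight of the paths from $x$ at time $s$ to $z$ at time $t$. It is also the joint density of $(X_t=z,\mathbf y_{s+1},\dots,\mathbf y_t)$ given $X_s=x$.

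## 3 ADMM Consensus as Likelihood Tempering

Let $\mathbf S$ be a symmetric stochastic matrix supported on the graph and the diagonal, with second largest eigenvalue $\lambda_2<1$. Put $\lambda=\max\{\lambda_2,0\}$. The optimal tuning in [1] is

$$\epsilon=\frac1{\sqrt{1-\lambda^2}},\quad a=\frac{\epsilon}{1+\epsilon},\quad \rho=\frac{1+a\lambda}2,\quad\gamma=\frac{1-a}\rho,\quad\tau=\frac1{\log(1/\rho)}.$$

As in [1], we always take $n>2\epsilon+1$. After the dual variable is eliminated, $n$ ADMM steps multiply the vector of local inputs by $\mathbf W_n$, where

$$\mathbf W_0=\mathbf 0,\qquad\mathbf W_1=(1-a)\mathbf I,\qquad\mathbf W_{n+1}=(\mathbf I+a\mathbf S)\mathbf W_n-\tfrac a2(\mathbf I+\mathbf S)\mathbf W_{n-1}.$$

For each state $x$, sensor $i$ inputs $-2S\log g^i_t(x,\mathbf y_t^i)$, up to a constant independent of $x$. Sensor $k$ exponentiates $-1/2$ times its output. Its posterior $\widetilde\pi_t^k(n)$ is therefore given by (2) with the likelihood

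$$\prod_i g_t^i(x,\mathbf y_t^i)^{w_{ki}},\qquad w_{ki}=S\,\mathbf W_n(k,i).$$

Set $\Delta_n=\max_{k,i}|w_{ki}-1|$.

**Lemma 1 (Size of the Exponent Error).** *We have $\Delta_n\le S\gamma n\rho^n$. If the graph is not complete, there are sensors $i\ne j$, independent of $n$, such that*

$$2\Delta_n\ \ge\ \max_k|w_{ki}-w_{kj}|\ \ge\ \gamma n\rho^n.$$

*Proof.* See Appendix A. ∎

Throughout, $T\ge1$, $\varepsilon\in(0,1]$ and $\beta\in(0,1/2]$. We call the scheme *$(\varepsilon,\beta,T)$-stable* if

$$\mathcal P\Big(\max_k\max_{0\le t\le T}\|\pi_t-\widetilde\pi_t^k(n)\|\le\varepsilon\Big)\ \ge\ 1-\beta.$$

All our sufficient conditions have the form

$$n-\tau\log(\gamma n)\ \ge\ \tau\log(SB/\varepsilon).\tag{3}$$

By Lemma 1, (3) implies $\Delta_n\le\varepsilon/B$. The proofs use only this consequence.

We may assume $\Delta_n>0$. Put $b_{ki}=(w_{ki}-1)/\Delta_n\in[-1,1]$. For a sensor $k$, suppressed from the notation, let $\mathbf A^u_{s,t}$, $\mathbf E_t^u$ and $\pi_t^u$ be the quantities in (2) computed with exponents $1+ub_{ki}$. Then $\pi_t^0=\pi_t$ and $\pi_t^{\Delta_n}=\widetilde\pi_t^k(n)$.

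## 4 Uniform Stability with Few Consensus Steps

We first study tempering on a time window $(s,t]$, where $-1\le s<t$. Let $\nu=\pi_{-1}$ if $s=-1$, and $\nu=\mathbf e_{X_s}$ otherwise. For $\mathbf z=(z_{s+1},\dots,z_t)$, let $p(\mathbf z)$ be its probability for the chain started from $\nu$ at time $s$. Define

$$\ell_i(\mathbf z)=\sum_{r=s+1}^t\log\frac{g_r^i(z_r,\mathbf y_r^i)}{g_r^i(X_r,\mathbf y_r^i)},\qquad\ell=\sum_i\ell_i,\qquad U=\sum_ib_{ki}\ell_i,$$

$$Z^u=\sum_{\mathbf z}p(\mathbf z)e^{\ell(\mathbf z)+uU(\mathbf z)},\qquad\Pi^u=\frac{p\,e^{\ell+uU}}{Z^u}.$$

The marginal of $\Pi^u$ at time $t$ is $\sigma^u=\mathbf A^u_{s,t}\nu/\|\mathbf A^u_{s,t}\nu\|$. For $s=-1$ this is $\pi_t^u$. For $s\ge0$ it is the tempered filter restarted from the true state.

Call the window *$H$-regular* if $Z^0\ge e^{-H}$ and $|U(\mathbf z)|\le2H-\ell(\mathbf z)$ for all $\mathbf z\in\mathcal X^{t-s}$ and all sensors $k$.

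**Lemma 2 (Tempering on a Window).** *Let $0<\eta<1$ and $H\ge(t-s)\log L+\log(3S/\eta)$. The window is $H$-regular with probability at least $1-\eta$. On that event, for $0\le u\le1/(8H)$:*

*(a) $\|\sigma^u-\sigma^0\|\le8uH$.*

*(b) $Z^u\ge e^{-3uH}Z^0$, and $\sigma^u(x)\ge e^{-6uH}\sigma^0(x)^2$ for all $x$.*

*(c) If $0<u\le u_0\le(16H)^{-2}$, then $\|\sigma^u-\sigma^0\|/u\le\|\sigma^{u_0}-\sigma^0\|/u_0+2$.*

*Proof.* See Appendix B. ∎

For $x\ne x'$, consider the pairs of paths that start from $x$ and $x'$ at time $s$ and occupy different states at each time up to $t$. Let $D^u_{s,t}(x,x')$ be the sum, over these pairs, of the product of their two tempered weights.

The next lemma draws on three known ideas: second exterior powers in filter stability [13], the path exchange of Karlin and McGregor [14], and quadratic forms with one positive eigenvalue [15]. We use $D^u$ because it is a sum of nonnegative terms, so its smallness survives tempering.

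**Lemma 3 (Paths That Never Meet).**

*(a) For every probability vector $\nu$ with $\nu(x)>0$,*

$$\left\|\frac{\mathbf A^u_{s,t}\nu}{\|\mathbf A^u_{s,t}\nu\|}-\frac{\mathbf A^u_{s,t}\mathbf e_x}{\|\mathbf A^u_{s,t}\mathbf e_x\|}\right\|\le\frac{2\max_{x'\ne x}D^u_{s,t}(x,x')}{\nu(x)\,\|\mathbf A^u_{s,t}\mathbf e_x\|^2}.$$

*(b) Under Assumption 2,*

$$\int\sqrt{D^0_{s,t}(x,x')}\;d\mathbf y_{s+1}\cdots d\mathbf y_t\le e^{-\alpha^2(t-s)/4}.$$

*Proof.* See Appendix C. ∎

**Lemma 4 (Growth of Gaussian Log-Likelihoods).** *Under Assumption 1, there is $C=C(\mu_{sup},\lambda_{inf},\lambda_{sup})$ such that, for each $s\ge-1$ and $m\ge1$, with probability at least $1-\eta$,*

$$\sum_{r=s+1}^{s+m}\max_x\sum_i|\log g_r^i(x,\mathbf y_r^i)|\le C\big(Nm+\log(1/\eta)\big).\tag{4}$$

*Proof.* See Appendix D. ∎

The last lemma concerns time-invariant Gaussian models. Partition the recurrent states into cyclic classes $K$. One step of the chain takes $K$ into a class denoted $K+1$. Let $\nu_K$ be the stationary law of the communicating class containing $K$, conditioned on $K$. Then $\nu_K$ is positive on $K$ and $\mathbf P\nu_K=\nu_{K+1}$. Fix $d\ge1$ such that, for every $K$, we have $K+d=K$ and $\mathbf P^d$ is positive on $K\times K$.

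Write $K\sim K'$ if $X_s\sim\nu_K$ and $X_s\sim\nu_{K'}$ give the same law to $(\mathbf y_{s+1},\mathbf y_{s+2},\dots)$. Dropping the first observation shows that $K\sim K'$ implies $K+1\sim K'+1$.

For recurrent $x$, let $\mathcal G(x)$ be the union of the classes equivalent to the class of $x$. A path of positive weight that lies in $\mathcal G(X_s)$ at time $s$ therefore lies in $\mathcal G(X_t)$ at every later time $t$.

**Lemma 5 (Equivalent and Inequivalent Classes).** *In a time-invariant Gaussian model:*

*(a) If $K\sim K'$, then $\|\mathbf A^u_{s,t}\nu_K\|=\|\mathbf A^u_{s,t}\nu_{K'}\|$ for all $u$, all $s<t$ and all observations.*

*(b) Let $x$ be recurrent and $\zeta>0$. Given $X_s=x$, the probability that*

$$\sum_{z'\notin\mathcal G(X_{s+m})}\ \sum_{x'}\mathbf A_{s,s+m}(z',x')\le\zeta\,\mathbf A_{s,s+m}(X_{s+m},X_s)\tag{5}$$

*fails is at most $C\zeta^{-1/2}e^{-cm}$, where $c,C$ depend only on the model.*

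*Proof.* See Appendix E. ∎

We begin with bounds that use no forgetting.

**Theorem 1 (Stability for Arbitrary Models).** *Condition (3) implies $(\varepsilon,\beta,T)$-stability in each of the following cases:*

*(a) The model is arbitrary, and $B=8\big[(T+1)\log L+\log(3S(T+1)/\beta)\big]$.*

*(b) Assumption 1 holds, and $B=C\big[N(T+1)+\log(1/\beta)\big]$ for a suitable $C=C(\mu_{sup},\lambda_{inf},\lambda_{sup})$.*

*Proof.* For (a), apply Lemma 2(a) to the $T+1$ windows $(-1,t]$, with $\eta=\beta/(T+1)$, $H=B/8$ and $u=\Delta_n$.

For (b), apply Lemma 4 to $(-1,T]$ with $\eta=\beta$. If $C$ is large enough, tempering changes every path weight by a factor $e^{\pm\varepsilon/4}$. Hence $\widetilde\pi_t^k(n)=e^{\pm\varepsilon/2}\pi_t$, and the error is at most $e^{\varepsilon/2}-1\le\varepsilon$. ∎

**Theorem 2 (Stability for Observable Models).** *Under Assumption 2, for all $\mathbf P$ and $\pi_{-1}$, condition (3) implies $(\varepsilon,\beta,T)$-stability with*

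$$B=\frac{320\log L}{\alpha^2}\,\log\frac{100SL(T+1)}{\beta}.$$

*Proof.* Set

$$\eta=\frac{\beta}{100SL(T+1)},\qquad m=\min\big\{T+1,\ \lceil16\alpha^{-2}\log(1/\eta)\rceil\big\},$$

$$H=m\log L+\log(3S/\eta),\qquad H_T=(T+1)\log L+\log(3S/\eta).$$

Since $m\le17\alpha^{-2}\log(1/\eta)$ and $3S\le1/\eta$, we have $16H\le B$. Also $H\le H_T\le1/(16\eta)$.

*The good event.* For each $0\le t\le T$, put $s=\max\{t-m,-1\}$, and let $\sigma_t^u$ be the marginal $\sigma^u$ for the window $(s,t]$. We require:

1. The window $(s,t]$ is $H$-regular, and $(-1,t]$ is $H_T$-regular.
2. $\sigma_t^0(X_t)\ge\eta$.
3. If $s\ge0$, then $D^0_{s,t}(X_s,x')\le\eta^6\|\mathbf A_{s,t}\mathbf e_{X_s}\|^2$ for all $x'\ne X_s$.

The first requirement fails with probability at most $2\eta$. The second fails with probability at most $L\eta$, because $\sigma_t^0$ is a conditional law of $X_t$.

For the third, $s\ge0$ forces $m\le T$, so $e^{-\alpha^2m/4}\le\eta^4$. Given $X_s=x$, the observations in the window have density $\|\mathbf A_{s,t}\mathbf e_x\|$. By Lemma 3(b), the ratio $\sqrt{D^0_{s,t}(x,x')}/\|\mathbf A_{s,t}\mathbf e_x\|$ then has conditional mean at most $\eta^4$. Markov's inequality bounds the failure probability by $L\eta$.

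All requirements thus hold with probability at least $1-3L(T+1)\eta\ge1-\beta$. Work on this event, and fix a sensor and $0\le u\le1/(16H)$.

*Tempering the last two requirements.* Lemma 2(b) gives

$$\sigma_t^u(X_t)\ge e^{-3/8}\eta^2\ge\eta^2/2.\tag{6}$$

For $s\ge0$, divide $D^u_{s,t}(X_s,x')$ by the square of the tempered likelihood of the true path on $(s,t]$. Call the result $\widehat D^u$. It is the integral of

$$\exp\big[(\ell+uU)(\mathbf z)+(\ell+uU)(\mathbf z')\big]$$

against a measure on pairs of paths of total mass at most one.

Regularity gives $\ell+uU\le(1-u)\ell+2uH$. Hölder's inequality therefore yields $\widehat D^u\le e^{4uH}(\widehat D^0)^{1-u}$. Using $\widehat D^0\le\eta^6(Z^0)^2$, $Z^0\ge e^{-H}$ and Lemma 2(b), we obtain

$$\frac{D^u_{s,t}(X_s,x')}{\|\mathbf A^u_{s,t}\mathbf e_{X_s}\|^2}=\frac{\widehat D^u}{(Z^u)^2}\le e^{12uH}\eta^{6(1-u)}\le3\eta^5.\tag{7}$$

*The true state is never lost.* We prove by induction on $t$ that

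$$\|\pi_t^u-\sigma_t^u\|\le\eta^2/4\qquad\text{and}\qquad\pi_t^u(X_t)\ge\eta^2/4.\tag{8}$$

By (6), the first inequality implies the second. If $s=-1$, then $\pi_t^u=\sigma_t^u$. If $s\ge0$, apply Lemma 3(a) with $\nu=\pi_s^u$ and $x=X_s$. The induction hypothesis and (7) give

$$\|\pi_t^u-\sigma_t^u\|\le\frac{6\eta^5}{\eta^2/4}=24\eta^3\le\eta^2/4.$$

*Conclusion.* Combine (8), at $u$ and at $0$, with Lemma 2(a):

$$\|\pi_t^u-\pi_t\|\le8uH+\eta^2.$$

For $u\ge\eta^2$ this is at most $(8H+1)u$. For $0<u<\eta^2$, apply Lemma 2(c) to $(-1,t]$ with $u_0=\eta^2\le(16H_T)^{-2}\le1/(16H)$. This gives the bound $(8H+3)u$.

In both cases the error is at most $Bu$. Finally, take $u=\Delta_n\le\varepsilon/B\le1/(16H)$. ∎

Our main result removes observability for time-invariant Gaussian models. Such a filter need not forget its initial condition. We show instead that it is essentially determined by a short initial segment and a short final segment of the observations.

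**Theorem 3 (Stability for Every Time-Invariant Gaussian HMM).** *For every time-invariant Gaussian model there is a constant $C$, independent of the graph and of $T,\varepsilon,\beta$, such that the scheme is $(\varepsilon,\beta,T)$-stable whenever*

$$n-\tau\log(\gamma n)\ \ge\ \tau\log\log\frac{T+1}{\beta}+\tau\log\frac{CS}{\varepsilon}.$$

*Proof.* All constants depend only on the model. Let $0<\eta\le1/2$, $\zeta=\eta^5$ and $m=\lceil C_1\log(1/\eta)\rceil$, with $C_1$ large. We choose $\eta$ at the end.

*The good event.* We require:

1. $X_m$ is recurrent, and $\pi_m(X_m)\ge\eta$.
2. $\mathbf A_{s,t}(X_t,X_s)\ge\eta\|\mathbf A_{s,t}\|$ for $0\le s<t\le T$.
3. Inequality (5) holds for $m\le s\le T$.
4. Inequality (4) holds for $-1\le s\le T$.
5. Each window $(-1,t]$, $t\le T$, is $H_T$-regular, where $H_T=(T+1)\log L+\log(3S/\eta)$.

The first requirement fails with probability at most $Ce^{-cm}+L\eta$. For fixed $s,t$, the density interpretation of $\mathbf A_{s,t}$ bounds the failure probability of the second by $L\eta\int\|\mathbf A_{s,t}\|=L^2\eta$. Lemmas 5(b), 4 and 2 handle the others. For large $C_1$, the total failure probability is at most $C(T+1)^2\eta$.

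Work on the good event, and fix a sensor. The right side of (4) is at most $C_2m$, with $C_2\ge1$ independent of $C_1\ge1$. Take $0\le u\le1/(2C_2m)$. On any window of length at most $m$, tempering changes each path weight by a factor

$$e^{\pm C_2um},\quad\text{which lies in }[1/2,2].\tag{9}$$

*Forgetting within a class.* Split the first $d\lfloor m/d\rfloor$ steps of a window of length $m$ into pieces of length $d$. At least half of the pieces contribute at most $4C_2d$ each to (4). On such a piece, the entries of $\mathbf A^u$ on $K\times K$ lie between two positive constants.

By Birkhoff's theorem [16], a matrix with this property has an image of bounded diameter in Hilbert's projective metric, and it contracts that metric by a fixed factor below one. The remaining steps do not expand the metric. The image under the whole window thus has diameter at most $Ce^{-cm}$, with constants independent of $C_1$. For large $C_1$ this is at most $\zeta$. Hence

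$$\mathbf A^u_{s,s+m}\mathbf v=e^{\pm\zeta}\,\frac{\|\mathbf A^u_{s,s+m}\mathbf v\|}{\|\mathbf A^u_{s,s+m}\mathbf v'\|}\,\mathbf A^u_{s,s+m}\mathbf v'\tag{10}$$

for all nonzero $\mathbf v,\mathbf v'\ge0$ supported in the same cyclic class.

Write $\mathcal G_s=\mathcal G(X_s)$ for $s\ge m$, and let $K$ be the class of $X_s$. For $m\le s<t\le T$,

$$\max_{x\in\mathcal G_s}\|\mathbf A^u_{s,t}\mathbf e_x\|\le C\|\mathbf A^u_{s,t}\nu_K\|\le\frac C\eta\|\mathbf A^u_{s,t}\mathbf e_{X_s}\|.\tag{11}$$

The first inequality follows from Lemma 5(a), since $\mathbf e_x\le C\nu_{K'}$ for $x\in K'$. For $t-s\le m$, the second follows from requirement 2 and (9). For $t-s>m$, use that case and (10) on the first $m$ steps, and then multiply by $\mathbf A^u_{s+m,t}$.

Our aim is to prove

$$\|\pi_t^u-\pi_t\|\le Cum+C\eta^2,\qquad0\le t\le T.\tag{12}$$

For $t\le3m$ this follows from (9), so let $t>3m$.

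*Paths outside $\mathcal G_{2m}$ are negligible.* For a path with $z_{2m}\notin\mathcal G_{2m}$, let $j\ge2$ be the largest integer with $jm\le t$ and $z_{jm}\notin\mathcal G_{jm}$. Put $s=\min\{(j+1)m,t\}$. If the path has positive weight, then $z_{im}\notin\mathcal G_{im}$ for $2\le i\le j$. Moreover, either $s=t$ or $z_s\in\mathcal G_s$.

Compare the total weight of these paths with that of the paths which agree with $X$ at times $m,2m,\dots,jm,s$. The latter weight is at most $\|\mathbf E_t^u\|$. Segment by segment, the ratio is bounded by:

- $C/\eta$ up to time $m$, by requirement 1 and (9);
- $4\zeta$ on each of the next $j-1$ windows, by (5) and (9);
- $4/\eta$ on $(jm,s]$, by requirement 2 and (9);
- $C/\eta$ on $(s,t]$, by (11).

Empty segments contribute one. Summing over $j$, the paths with $z_{2m}\notin\mathcal G_{2m}$ have total weight at most

$$C\eta^{-3}\sum_{j\ge2}(4\zeta)^{j-1}\,\|\mathbf E_t^u\|\le C\eta^2\|\mathbf E_t^u\|.\tag{13}$$

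*The middle observations cancel.* Let $\mathbf v_K^u$ be the restriction of $\mathbf E^u_{2m}$ to a class $K\subset\mathcal G_{2m}$, and put $K^\dagger=K+(t-3m)$. Apply (10) first on $(2m,3m]$ and then on $(t-m,t]$. This gives

$$\mathbf A^u_{2m,t}\mathbf v_K^u=e^{\pm2\zeta}\,\frac{\|\mathbf A^u_{2m,t}\nu_K\|}{\|\mathbf A^u_{2m,3m}\nu_K\|\,\|\mathbf A^u_{t-m,t}\nu_{K^\dagger}\|}\ \|\mathbf A^u_{2m,3m}\mathbf v_K^u\|\ \mathbf A^u_{t-m,t}\nu_{K^\dagger},$$

which also holds trivially if $\mathbf v_K^u=0$. By Lemma 5(a), the fraction is the same for all $K\subset\mathcal G_{2m}$, so it disappears on normalization. Together with (13), this shows that

$$\left\|\pi_t^u-\frac{\mathbf f^u}{\|\mathbf f^u\|}\right\|\le C\eta^2,\qquad\mathbf f^u=\sum_{K\subset\mathcal G_{2m}}\|\mathbf A^u_{2m,3m}\mathbf v_K^u\|\,\mathbf A^u_{t-m,t}\nu_{K^\dagger}.$$

Each entry of $\mathbf f^u$ is a nonnegative combination of products of likelihoods at the times $0,\dots,3m$ and $t-m+1,\dots,t$. By (9), $\mathbf f^u=e^{\pm5C_2um}\mathbf f^0$. This proves (12).

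*Conclusion.* Take $\eta=c\beta/(T+1)^2$, with $c$ so small that the failure probability is at most $\beta$, that $\eta H_T\le1/16$, and that $\eta^2\le1/(2C_2m)$.

For $u\ge\eta^2$, (12) gives $\|\pi_t^u-\pi_t\|\le Cum$. Lemma 2(c), with $u_0=\eta^2$, extends this bound to smaller $u$. Since $m\le C\log((T+1)/\beta)$, the hypothesis allows $u=\Delta_n$ and makes the error at most $\varepsilon$. ∎

*Remark 2.* At the confidence level of [1], $\log((T+1)/\beta_*)=C_*N(1+\log(T+1))$. Theorem 1(b) then replaces the right side of (1) by $\tau\log(CC_*SNT/\varepsilon)$, under the hypotheses of [1]. Theorems 2 and 3 reduce it to

$$\tau\log\frac{C\,C_*SN\,(1+\log(T+1))}{\varepsilon},$$

with $C$ depending on the model. In every case, adding $\tau\kappa$ to the right side improves the accuracy to $\varepsilon e^{-\kappa}$, as in [1]. ∎

## 5 Lower Bounds & Discussion

**Theorem 4 (Necessary Consensus Accuracy).** *There are absolute constants $\varepsilon_0,C>0$ such that the following hold for $\varepsilon\le\varepsilon_0$, with one scalar observation per sensor.*

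*(a) Fix sensors $i\ne j$. There is one observable, time-invariant Gaussian model with two states for which $(\varepsilon,\beta,T)$-stability, with $T\ge C$, implies*

$$\max_k|w_{ki}-w_{kj}|\le\frac{C\varepsilon}{\log((T+1)/\beta)}.$$

*(b) Let $L\ge C\log^2((T+1)/\varepsilon)$. If the scheme is $(\varepsilon,\beta,T)$-stable for all time-invariant Gaussian models with $L$ states, then*

$$\Delta_n\le\frac{20\,\varepsilon}{(T+1)\log L}.$$

*(c) If stability in (b) is required only for models with $\mu_{sup}\le1$ and $1\le\lambda_{inf}\le\lambda_{sup}\le2$, then $\Delta_n\le160\,\varepsilon L^2/(T+1)$.*

*Proof.* In each model below, the sensors not mentioned observe $\mathcal N(0,1)$ in every state. We use the following fact. If two posteriors give log-odds $\chi$ and $\widetilde\chi$ to a set of states, their distance is at least

$$|\tanh(\chi/2)-\tanh(\widetilde\chi/2)|.\tag{14}$$

*Part (a).* Let the states be independent and uniform on $\{1,2\}$. Sensors $i$ and $j$ observe centered Gaussians, with variances $(1,2)$ in state 1 and $(2,1)$ in state 2. Put

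$$\xi_t=(y_t^i)^2/4-\tfrac12\log2,\qquad\xi'_t=(y_t^j)^2/4-\tfrac12\log2.$$

The centralized log-odds of state 2 are $\chi_t=\xi_t-\xi_t'$. At sensor $k$,

$$\widetilde\chi_t-\chi_t=(w_{ki}-w_{kj})\xi_t+(w_{kj}-1)(\xi_t-\xi'_t).\tag{15}$$

For $\theta\ge0$, the density of $(\xi_t,\xi'_t)$ on $[\theta,\theta+1]^2$ is at least $ce^{-3\theta}/(\theta+2)$. The diagonal cuts this square into two triangles. On one of them, the two terms in (15) do not have opposite signs. That triangle has probability at least $c_1e^{-4\theta}$, with $c_1$ absolute.

Choose $\theta=\frac14\log(c_1(T+1)/(2\beta))$. For $T\ge C$, this is at least $\frac18\log((T+1)/\beta)$. By independence, the triangle is visited by time $T$ with probability at least $1-e^{-2\beta}>\beta$.

At such a visit, $|\chi_t|\le1$ and $|\widetilde\chi_t-\chi_t|\ge\theta|w_{ki}-w_{kj}|$. By (14), the error is at least $c\min\{1,\theta|w_{ki}-w_{kj}|\}$. Taking $\varepsilon_0<c$ proves (a).

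*Parts (b) and (c): a first reduction.* Fix $k,i$ and write $w=w_{ki}$. Consider two equally likely absorbing states, in which sensor $i$ observes $y\sim\mathcal N(\pm1,1)$. All other states are unreachable. The error at time zero is $|\tanh y-\tanh wy|$. If $|w-1|\ge1/2$, it is at least

$$\min\{\tanh(3|y|/2)-\tanh|y|,\ \tanh|y|-\tanh(|y|/2)\}.$$

This variable is almost surely positive and has a fixed law. It exceeds a small absolute $\varepsilon_0$ with probability greater than $1/2$. Stability therefore forces $w\in[1/2,3/2]$.

*The hard model.* Let $M=\lfloor(L-2)/2\rfloor$, and choose

$$(v,h,R)=(L,\ L^{-1/4},\ Mh/2)\ \text{ for (b)},\qquad(v,h,R)=(1/L,\ 1/L,\ \sqrt L)\ \text{ for (c)}.$$

Let $\varphi_v$ be the density of $\mathcal N(0,v)$. With probability $1/2$, the chain stays in one absorbing state, where sensor $i$ observes $\mathcal N(0,1+v)$. Otherwise, it draws a grid state $j\in\{-M,\dots,M\}$ independently at each time, with probability proportional to $\varphi_v(jh)$. In state $j$, sensor $i$ observes $\mathcal N(jh,1)$. Any remaining state is unreachable.

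We claim that, uniformly in $\omega\in[0,3/2]$ and $|y|\le R$,

$$h\sum_{|j|\le M}\varphi_v(jh)e^{-\omega(y-jh)^2/2}=I_\omega(y)\big(1+O(e^{-c\sqrt L})\big),\qquad I_\omega(y)=\frac{e^{-\omega y^2/(2(1+\omega v))}}{\sqrt{1+\omega v}}.\tag{16}$$

Completing the square turns the summand into $I_\omega(y)\varphi_{v'}(jh-\omega v'y)$, where $v'=v/(1+\omega v)$. By Poisson summation, $h\sum_{j\in\mathbb Z}\varphi_{v'}(jh-\omega v'y)$ differs from one by at most $2\sum_{l\ge1}e^{-2\pi^2l^2v'/h^2}$.

For both parameter choices and large $L$,

$$v'/h^2\ge c\sqrt L,\qquad|\omega v'y|\le Mh/2,\qquad(Mh)^2/v'\ge c\sqrt L.$$

By comparison with an integral, the terms with $|j|>M$ contribute at most $2e^{-(Mh)^2/(8v')}$. This proves (16).

Taking $\omega=0$ and $\omega=1$ in (16) shows that the two observation densities agree on $[-R,R]$ up to a factor $1+O(e^{-c\sqrt L})$. Also $R^2/(1+v)\ge c\sqrt L$. Hence all $T+1$ observations of sensor $i$ lie in $[-R,R]$ with probability greater than $1/2$. This event intersects the event on which stability holds.

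*The drift caused by tempering.* On that intersection, (16) shows that the log-odds of the grid states at sensor $k$ and time $T$ equal

$$\widetilde\chi=\sum_{t=0}^T\left[F(w)+\frac{w(w-1)v\,(y_t^i)^2}{2(1+v)(1+wv)}\right]+O\big((T+1)e^{-c\sqrt L}\big),$$

where

$$F(w)=\tfrac12\big[w\log(1+v)-\log(1+wv)\big].$$

The assumption on $L$ makes the remainder at most $\varepsilon$ in absolute value. At $w=1$ the bracket vanishes, so the centralized log-odds satisfy $|\chi|\le\varepsilon$. Stability and (14) then give $|\widetilde\chi|\le4\varepsilon$, for small $\varepsilon_0$.

The function $F$ is convex and vanishes at $0$ and $1$. Both terms in the bracket therefore have the sign of $w-1$. It follows that $(T+1)|F(w)|\le5\varepsilon$.

In case (b), $F'\ge\frac12(\log L-2)\ge\frac14\log L$ on $[1/2,3/2]$. Thus $|F(w)|\ge\frac14|w-1|\log L$.

In case (c), $F''\ge v^2/8$ on $[0,3/2]$. Thus $|F(w)|\ge v^2w|w-1|/16\ge|w-1|/(32L^2)$.

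Since $k$ and $i$ were arbitrary, both claims follow. ∎

Lemma 1 converts these results into iteration counts.

**Corollary 1 (Exact Growth in the Horizon).** *Fix a network whose graph is not complete, and fix $\varepsilon\le\varepsilon_0$. Let $\beta$ be fixed, or equal to $\beta_*$ with $C_*$ fixed. As $T\to\infty$:*

*(a) For each time-invariant Gaussian model, and for each model satisfying Assumption 2, $(1+o(1))\tau\log\log T$ steps suffice. For one two-state Gaussian model, $(1-o(1))\tau\log\log T$ steps are necessary.*

*(b) The least $n$ that works for all models satisfying Assumption 1 with $N=S$, $\mu_{sup}=\lambda_{inf}=1$ and $\lambda_{sup}=2$ is $(1+o(1))\tau\log T$.*

*Proof.* The upper bounds are Theorems 2, 3 and 1(b). For the lower bounds, combine Lemma 1 with Theorem 4(a), and with Theorem 4(c) at $L=\lceil C\log^2((T+1)/\varepsilon)\rceil$. These give $\gamma n\rho^n=O(1/\log T)$ and $\gamma n\rho^n=O(\log^4T/T)$, respectively. ∎

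The two rates are compatible because the hard model in (b) changes with $T$. Its two components are almost indistinguishable over the horizon, yet tempering favors one of them at every step. In particular, the constant in Theorem 3 cannot be independent of the model.

Suppose that $\log(3S/\beta)\le(T+1)\log L$ and that $L$ is as in Theorem 4(b). Then Theorems 1(a) and 4(b) locate the largest admissible $\Delta_n$ at $\varepsilon/(T\log L)$, up to absolute constants. In terms of $n$, Lemma 1 leaves an additive gap of order $\tau\log S$.

Theorems 1–4, read as statements about the exponents $w_{ki}$, apply to any fixed linear averaging of the current log-likelihoods. The lower bounds do not cover other protocols, such as those that forward raw observations.

## 6 Conclusion

The loglinear consensus requirement of [1] can be replaced by a doubly logarithmic one, without changing the algorithm or the stability criterion. This holds for every time-invariant Gaussian HMM, and with explicit constants for every observable HMM. The leading term $\tau\log\log T$ cannot be improved. A guarantee that is uniform over all bounded Gaussian models has leading term exactly $\tau\log T$.

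## Appendix A: Proof of Lemma 1

On an eigenvector of $\mathbf S$ with eigenvalue $\lambda'$, the matrix $\mathbf W_n$ acts as

$$(1-a)\sum_{j=0}^{n-1}z_+^jz_-^{n-1-j},$$

where $z_\pm$ are the roots of $z^2-(1+a\lambda')z+\frac a2(1+\lambda')$. By [1, Theorem 2], $a\le\rho$, and $|z_\pm|\le\rho$ whenever $\lambda'\ne1$.

For $\lambda'\ne1$, the multiplier therefore has modulus at most $\gamma n\rho^n$. For $\lambda'=1$, the roots are $1$ and $a$, and the multiplier is $1-a^n$. Here $a^n=(1-a)\epsilon a^{n-1}\le\gamma n\rho^n$. Thus $\mathbf W_n-\mathbf 1\mathbf 1^\top/S$ has spectral norm at most $\gamma n\rho^n$, which gives the upper bound.

Two nonadjacent sensors give a nonnegative diagonal $2\times2$ principal submatrix of $\mathbf S$. By interlacing, $\lambda_2\ge0$. At $\lambda'=\lambda_2$, both roots then equal $\rho$. A corresponding eigenvector $\mathbf v\perp\mathbf 1$ satisfies $\mathbf W_n\mathbf v=\gamma n\rho^n\mathbf v$.

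Let $i$ and $j$ index its largest and smallest entries. Since $\mathbf W_n$ is symmetric,

$$\sum_k\mathbf v(k)(w_{ki}-w_{kj})=S\gamma n\rho^n\big(\mathbf v(i)-\mathbf v(j)\big)\ge\gamma n\rho^n\|\mathbf v\|.$$

The lower bound follows. ∎

## Appendix B: Proof of Lemma 2

Condition on the chain. Each of $(\ell\pm U)/2$ is a combination of the $\ell_i$ with coefficients in $[0,1]$. Conditional independence and Jensen's inequality give $\mathbb E\,e^{(\ell(\mathbf z)\pm U(\mathbf z))/2}\le1$. By Markov's inequality, $\ell+|U|\le2H$ for all paths and sensors, except with probability $2SL^{t-s}e^{-H}$.

The true path has $\ell=0$, so $Z^0\ge p(X_{s+1},\dots,X_t)$. Given $\nu$, that path has law $p$. Hence $Z^0<e^{-H}$ with probability at most $L^{t-s}e^{-H}$. The two failure probabilities sum to at most $\eta$.

On a regular window, write $\langle\cdot\rangle$ for expectation under $\Pi^0$. Since $\langle e^{-\ell}\rangle=1/Z^0\le e^H$, we have $\langle e^{|U|}\rangle\le e^{3H}$. Jensen's inequality gives

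$$\langle e^{u|U|}\rangle\le e^{3uH},\qquad0\le u\le1.\tag{17}$$

(a) Since $\Pi^u=\Pi^0e^{uU}/\langle e^{uU}\rangle$,

$$\|\Pi^u-\Pi^0\|\le2\langle|e^{uU}-1|\rangle\le2(e^{3uH}-1)\le8uH.$$

Taking marginals does not increase the distance.

(b) We have $Z^u/Z^0=\langle e^{uU}\rangle\ge1/\langle e^{-uU}\rangle$. Cauchy–Schwarz also gives $\sigma^0(x)^2\le\sigma^u(x)\langle e^{uU}\rangle\langle e^{-uU}\rangle$. Both claims follow from (17).

(c) Put $r=1/(8H)$. For complex $|u|\le r$, (17) gives $\langle|e^{uU}-1|\rangle\le e^{3/8}-1<1/2$. Thus $G(u)=\sigma^u-\sigma^0$ is analytic on this disc, with $\|G\|\le2$ and $G(0)=0$.

By Cauchy's estimates, its $j$th Taylor coefficient has norm at most $2r^{-j}$. For $0<u\le(16H)^{-2}\le r/2$, it follows that

$$\|G(u)/u-G'(0)\|\le4u/r^2\le1.$$

Apply this at $u$ and at $u_0$. ∎

## Appendix C: Proof of Lemma 3

(a) Write $\mathbf A=\mathbf A^u_{s,t}$. Entry $z$ of the difference of the two normalized vectors is

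$$\frac{\sum_{x'}\nu(x')\sum_{z'}\big[\mathbf A(z,x')\mathbf A(z',x)-\mathbf A(z,x)\mathbf A(z',x')\big]}{\|\mathbf A\nu\|\,\|\mathbf A\mathbf e_x\|}.$$

The bracket vanishes for $x'=x$. Otherwise, expand both products over pairs of paths. Exchanging the two paths after their first meeting preserves their joint weight, so all pairs that meet cancel. The absolute values of the brackets therefore sum, over $z$ and $z'$, to at most $2D^u_{s,t}(x,x')$. Finally, $\|\mathbf A\nu\|\ge\nu(x)\|\mathbf A\mathbf e_x\|$.

(b) Let $\mathbf Q_s=(\mathbf e_x\mathbf e_{x'}^\top+\mathbf e_{x'}\mathbf e_x^\top)/2$. For $r>s$, let $\mathbf R_r$ be $\mathbf P\mathbf Q_{r-1}\mathbf P^\top$ with its diagonal set to zero, and put $\mathbf Q_r=\boldsymbol\Lambda_r\mathbf R_r\boldsymbol\Lambda_r$. Then

$$D^0_{s,t}(x,x')=\|\mathbf Q_t\|,\qquad\|\mathbf R_r\|\le\|\mathbf Q_{r-1}\|.$$

These matrices are symmetric and entrywise nonnegative, and each has at most one positive eigenvalue. Indeed, this holds for $\mathbf Q_s$. The number of positive eigenvalues cannot increase under $\mathbf Q\mapsto\mathbf M\mathbf Q\mathbf M^\top$, or when a nonnegative diagonal matrix is subtracted.

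Fix the observations before time $r$. If $\mathbf R_r=0$, then $\mathbf Q_r=0$. Otherwise, put

$$\mathbf R=\mathbf R_r/\|\mathbf R_r\|,\qquad\mathbf q=\mathbf R\mathbf 1,\qquad\boldsymbol\Gamma=\mathbf q\mathbf q^\top-\mathbf R.$$

For any $\mathbf v$, the vector $\mathbf v'=\mathbf v-(\mathbf q^\top\mathbf v)\mathbf 1$ satisfies $\mathbf 1^\top\mathbf R\mathbf v'=0$. Since $\mathbf 1^\top\mathbf R\mathbf 1=1$ and $\mathbf R$ has only one positive eigenvalue, $\mathbf v'^\top\mathbf R\mathbf v'\le0$. This says that $\boldsymbol\Gamma$ is positive semidefinite. Moreover, $\boldsymbol\Gamma\mathbf 1=0$ and $\boldsymbol\Gamma(z,z)=\mathbf q(z)^2$.

Let $\boldsymbol\xi\sim\mathcal N(0,\boldsymbol\Gamma)$. Then $\mathbf 1^\top\boldsymbol\xi=0$ almost surely. As $\mathbf q$ is a probability vector, $\mathbb E\|\boldsymbol\xi\|=\sqrt{2/\pi}\ge1/\sqrt2$.

Write $\mathbf g=(g_r(z,\mathbf y))_{z\in\mathcal X}$, so that $\mathbf q^\top\mathbf g$ is a probability density. Cauchy–Schwarz and Assumption 2 give

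$$\int\frac{\mathbf g^\top\boldsymbol\Gamma\mathbf g}{\mathbf q^\top\mathbf g}\,d\mathbf y=\mathbb E\int\frac{(\boldsymbol\xi^\top\mathbf g)^2}{\mathbf q^\top\mathbf g}\,d\mathbf y\ge\mathbb E\Big(\int|\boldsymbol\xi^\top\mathbf g|\,d\mathbf y\Big)^2\ge\frac{\alpha^2}2.$$

Consequently,

$$\int\sqrt{\mathbf g^\top\mathbf R\mathbf g}\;d\mathbf y\le\int\Big(\mathbf q^\top\mathbf g-\frac{\mathbf g^\top\boldsymbol\Gamma\mathbf g}{2\,\mathbf q^\top\mathbf g}\Big)d\mathbf y\le1-\frac{\alpha^2}4.$$

Thus $\int\|\mathbf Q_r\|^{1/2}d\mathbf y_r\le e^{-\alpha^2/4}\|\mathbf Q_{r-1}\|^{1/2}$. Iterating, with $\|\mathbf Q_s\|=1$, proves the claim. ∎

## Appendix D: Proof of Lemma 4

The formula for the Gaussian density gives

$$\max_x\sum_i|\log g_r^i(x,\mathbf y_r^i)|\le C\big(N+\|\mathbf y_r\|_2^2\big).$$

Given the chain, the $\mathbf y_r$ are independent, and

$$\mathbb E\exp\frac{\|\mathbf y_r\|_2^2}{8\lambda_{sup}}\le2^{N/2}\exp\frac{\mu_{sup}^2}{4\lambda_{sup}}.$$

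Multiply these bounds over the window and apply Markov's inequality. ∎

## Appendix E: Proof of Lemma 5

(a) Under either initial law, $(\mathbf y_{s+1},\dots,\mathbf y_t)$ is a finite mixture of Gaussians on $\mathbb R^{N(t-s)}$. The two mixtures coincide. By linear independence [12], both initial laws induce the same distribution of the parameter sequence $(\boldsymbol\mu(X_r),\boldsymbol\Sigma(X_r))_{s<r\le t}$.

For fixed observations, the product of the tempered likelihoods is a function of that sequence. The two norms are expectations of this function, so they are equal.

(b) We use submultiplicativity, in the manner of the purification estimate for quantum trajectories in [17]. Let

$$\mathcal B=\{(x,x'):x\text{ recurrent},\ x'\notin\mathcal G(x)\},$$

and define a matrix indexed by $\mathcal B$:

$$\mathbf B_m\big((z,z'),(x,x')\big)=\int\sqrt{\mathbf A_{0,m}(z,x)\,\mathbf A_{0,m}(z',x')}\;d\mathbf y_1\cdots d\mathbf y_m.$$

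Consider two paths of positive weight, the first starting at a recurrent state. If the pair ends in $\mathcal B$, it lies in $\mathcal B$ at all earlier times. Splitting at an intermediate time and using subadditivity of the square root therefore gives $\mathbf B_{m+m'}\le\mathbf B_{m'}\mathbf B_m$ entrywise.

By Cauchy–Schwarz, each entry is at most $\mathbf P^m(z',x')^{1/2}\le1$. In particular, the entries with $z'$ transient tend to zero.

Now suppose that $x'$ is recurrent. Let $K\not\sim K'$ be the classes of $x$ and $x'$. The entry is at most

$$C\int\sqrt{\|\mathbf A_{0,m}\nu_K\|\,\|\mathbf A_{0,m}\nu_{K'}\|}\;d\mathbf y_1\cdots d\mathbf y_m.$$

The two observation laws are distinct, and both are stationary and ergodic under the shift by $d$ steps. They are therefore mutually singular, so this Hellinger affinity tends to zero.

In each term of $\mathbf B_m^2$, the second coordinate of the intermediate pair is either transient or recurrent. In both cases, one factor tends to zero and the other is bounded. Hence $\|\mathbf B_{2m}\|\to0$, and submultiplicativity gives $\|\mathbf B_m\|\le Ce^{-cm}$.

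Finally, let $V$ be the left side of (5) divided by $\mathbf A_{s,s+m}(X_{s+m},X_s)$. The density interpretation of $\mathbf A_{s,s+m}$ gives $\mathbb E[\sqrt V\mid X_s=x]\le\|\mathbf B_m\|$. Markov's inequality completes the proof. ∎

## References

[1] D. S. Kalogerias and A. P. Petropulu, "Uniform ε-stability of distributed nonlinear filtering over DNAs: Gaussian-finite HMMs," arXiv:1602.04912, 2016.

[2] O. Hlinka, O. Slučiak, F. Hlawatsch, P. M. Djurić, and M. Rupp, "Likelihood consensus and its application to distributed particle filtering," *IEEE Trans. Signal Process.*, vol. 60, 2012.

[3] G. Battistelli, L. Chisci, G. Mugnai, A. Farina, and A. Graziano, "Consensus-based linear and nonlinear filtering," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[4] N. Ghasemi, S. Dey, and J. S. Baras, "Stochastic average consensus filter for distributed HMM filtering: Almost sure convergence," *IFAC Proceedings Volumes*, 2010.

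[5] S. Bandyopadhyay and S.-J. Chung, "Distributed Bayesian filtering using logarithmic opinion pool for dynamic sensor networks," arXiv:1712.04062, 2017.

[6] M. Kayaalp, V. Bordignon, S. Vlaski, V. Matta, and A. H. Sayed, "Distributed Bayesian learning of dynamic states," arXiv:2212.02565, 2022.

[7] T. Erseghe, D. Zennaro, E. Dall'Anese, and L. Vangelista, "Fast consensus by the alternating direction multipliers method," *IEEE Trans. Signal Process.*, vol. 59, 2011.

[8] F. Le Gland and N. Oudjane, "Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters," *Ann. Appl. Probab.*, vol. 14, 2004.

[9] P. Chigansky and R. van Handel, "Model robustness of finite state nonlinear filtering over the infinite time horizon," arXiv:math/0604295, 2006.

[10] E. Even-Dar, S. M. Kakade, and Y. Mansour, "The value of observation for monitoring dynamic systems," in *Proc. IJCAI*, 2007.

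[11] N. Golowich, A. Moitra, and D. Rohatgi, "Planning in observable POMDPs in quasipolynomial time," arXiv:2201.04735, 2022.

[12] S. J. Yakowitz and J. D. Spragins, "On the identifiability of finite mixtures," *Ann. Math. Statist.*, vol. 39, 1968.

[13] R. Atar and O. Zeitouni, "Lyapunov exponents for finite state nonlinear filtering," *SIAM J. Control Optim.*, vol. 35, 1997.

[14] S. Karlin and J. McGregor, "Coincidence probabilities," *Pacific J. Math.*, vol. 9, 1959.

[15] P. Brändén and J. Huh, "Lorentzian polynomials," *Ann. of Math.*, vol. 192, 2020.

[16] G. Birkhoff, "Extensions of Jentzsch's theorem," *Trans. Amer. Math. Soc.*, vol. 85, 1957.

[17] T. Benoist, M. Fraas, Y. Pautrat, and C. Pellegrini, "Invariant measure for quantum trajectories," *Probab. Theory Related Fields*, vol. 174, 2019.
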